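# From Reweighting to Robust Fairness: The Sharp Duality Gap of Fair Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training protects some classes much better than others. The standard remedy replaces the fairness requirement with a max–min game over class weights. Without an adversary, this replacement loses nothing on continuous data. We show that with an adversary it can fail, and we determine the largest possible loss up to universal constants, for every number of classes $K$, every radius $\epsilon$, and both $l_2$ and $l_\infty$ attacks. The only assumption is that $k\ge2$ features are spread over a scale $\sigma$. When $k\ge\log K$ and $K$ grows, the loss vanishes exactly when $\epsilon\ll\sigma/\log\log K$ for $l_\infty$ attacks, and exactly when $\epsilon\ll\sigma/\sqrt{\log\log K}$ for $l_2$ attacks. The upper bound is a version of Lyapunov's convexity theorem with margins. It converts any mixture of classifiers into one deterministic classifier with nearly the same standard and robust error on every class. The lower bound holds against all classifiers, and for $l_2$ attacks it holds even on mixtures of spherical Gaussians with a common variance.

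## 1. Introduction

Small perturbations of the input can change the prediction of an accurate classifier. Adversarial training responds by aiming at the least robust error,

$$\min_f\ \Pr\big(\exists\,\|\delta\|\le\epsilon:\ f(x+\delta)\ne y\big).\tag{1}$$

Xu et al. (2021) found that the resulting models treat classes very unequally, even on balanced datasets. They explained this with two Gaussian classes of different variances. They also proposed Fair Robust Learning (FRL), which constrains the class-wise errors and solves the constrained problem through a game between the learner and a player who reweights the classes. Such games have since become a standard approach to robust fairness.

The approach presumes that a single classifier can reach the value of the game. The minimax theorem only provides a random mixture of classifiers. In natural training the difference is harmless, since one can divide the input space finely and use different members of the mixture on different pieces (Dvoretzky et al., 1951). In adversarial training every seam between two pieces can be attacked. Xu et al. themselves observed that reweighting balanced standard errors but did not balance boundary errors.

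We therefore ask: *how close can one classifier come to the fairness that reweighting promises?* We answer this for general data distributions, with no restriction on the classifier. Our contributions are as follows.

- We determine the largest gap between fair robust learning and the reweighting game, up to universal constants, in all parameters at once (Theorem 1). The lower bound limits every training method.
- We show that the rate for $l_2$ attacks is already attained by Gaussian mixtures whose components all have the same variance (Theorem 2).
- We prove a convexity theorem for robust errors (Theorem 3). It yields a guarantee for a deterministic classifier under both constraints of FRL, and a simple step that can be appended to reweighting.

## 2. Preliminary Studies

We begin with an example that can be worked out by hand. Class 1 is uniform on $[0,\sigma]^k\times\{0\}$ and class 2 is uniform on $[0,\sigma]^k\times\{\epsilon\}$. The attack has $l_\infty$ radius $\epsilon<\sigma/2$. The classes are mirror images, and the last feature separates them with no standard error.

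Let $U_i\subset[0,\sigma]^k$ be the part of class $i$ that a classifier gets robustly right. Points of $U_1$ and $U_2$ are more than $2\epsilon$ apart. If both sets are nonempty, the open set $\{u:0<\operatorname{dist}(u,U_1)<2\epsilon\}$ is nonempty and misses both, so the two robust accuracies sum to less than 1. Always predicting the class of larger weight is then strictly better. Hence **for every choice of weights, every optimal classifier abandons one class**.

*Table 1. Robust errors in the example.*

| Rule | Worst-class robust error |
|---|---|
| Any minimizer of a reweighted objective | $1$ |
| Equal mixture of the two constant classifiers | $1/2$ |
| The two constants on alternating stripes of width $\epsilon/2$ | $1$ |
| The two constants pasted along $x_1=\sigma/2$ | $1/2+\epsilon/\sigma$ |

The game has value $1/2$. Neither its best responses nor a fine subdivision come near this value, while a coarse subdivision does. With many classes the situation is less clear. The mixture may have many members, their errors may lie anywhere, and one subdivision has to serve all classes.

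## 3. Theoretical Analysis

**Notation.** There are $K\ge2$ classes with laws $\mu_1,\dots,\mu_K$ on $\mathbb R^d$. A classifier is a Borel map $f:\mathbb R^d\to\{1,\dots,K\}$. The attack norm is $l_p$ with $p\in\{2,\infty\}$, and $q=1-1/p$. The class-wise errors are

$$\mathcal R_{\rm nat}(f,i)=\mu_i\{f\ne i\},\qquad \mathcal R_{\rm rob}(f,i)=\mu_i\{x:\exists\,\|\delta\|\le\epsilon,\ f(x+\delta)\ne i\},$$

with all measures completed. Their difference is the boundary error. A *mixture* is a probability distribution on finitely many classifiers, and its errors are the averages of theirs. The letters $c,C$ denote positive universal constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$.

We compare

$$V_{\rm fair}=\inf_f\max_i\mathcal R_{\rm rob}(f,i),\qquad V_{\rm game}=\max_w\inf_f\sum_iw_i\mathcal R_{\rm rob}(f,i),$$

where $w$ ranges over probability vectors. By the minimax theorem, $V_{\rm game}$ is the infimum of the worst-class robust error over mixtures. We call $V_{\rm fair}-V_{\rm game}\ge0$ the *duality gap*.

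### 3.1 The Sharp Duality Gap

Some spread in the data is necessary, since two classes at a single point have gap $1/2$.

**Definition 1.** The data are *$(k,\sigma)$-spread* if, for every class and every $j\le k$, the first $j$ features have a joint density bounded by $\sigma^{-j}$.

The other features are arbitrary and may depend on these in any way. Any distribution becomes $(k,\sigma)$-spread after independent $\mathcal N(0,\sigma^2)$ noise is added to its first $k$ features. In particular, the Gaussian model of Xu et al. is $(d,\sigma)$-spread, with $\sigma$ the smaller standard deviation.

Put $r=\epsilon/\sigma$ and define

$$\psi(N)=\min_{j\in\{2,\dots,k\}}j^{q}N^{1/j},\qquad 
\Lambda=\min\Big\{1,\ \min_{1\le N\le K}\Big[r\,\psi(N)+\sqrt{\tfrac{\log(K/N)}{N}}\Big]\Big\}.\tag{2}$$

The function $\psi$ is increasing, and $\psi(aN)\le a\psi(N)$ for $a\ge1$.

**Theorem 1.** *Let $K\ge2$, $k\ge2$, $\epsilon,\sigma>0$ and $p\in\{2,\infty\}$. Over all dimensions and all $(k,\sigma)$-spread data with $K$ classes,*

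$$\sup\,(V_{\rm fair}-V_{\rm game})\asymp\Lambda.$$

*The lower bound is attained on data that can be classified with zero standard error.*

The proof is in Appendix A.2. The two terms of (2) describe a classifier built from pieces of mass about $1/N$. The first is the mass lost along the seams. The second is the imbalance between classes that remains when each piece must follow one member of the mixture. The theorem says that no other way of building a classifier improves on this trade-off in the worst case.

For example, if $r\psi(K)\le K^{-1/2}$, then $\Lambda\asymp r\psi(K)$. This equals $r\,k^qK^{1/k}$ when $k\le\log K$. With two spread features, the gap at small radii therefore has order $r\sqrt K$.

### 3.2 Many Spread Features

With more spread features, the dependence on the number of classes almost disappears.

**Corollary 1.** *Suppose also that $k\ge\log K$, and let $M=\min\{K,\ 2+r^{-2}\log K\}$. Then*

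$$\Lambda\asymp\min\{1,\ r(\log M)^q\}.\tag{3}$$

*Along any such sequence of parameters with $K\to\infty$, the largest duality gap tends to zero if and only if $r(\log\log K)^q\to0$.*

*Proof.* For $1\le N\le K$ we have $\psi(N)\asymp(\log2N)^q$. The lower bound follows from $j^qN^{1/j}\ge(j+\log N)^q$, and the upper bound from the choice $j=\max\{2,\lceil\log N\rceil\}$.

At $N=M$, the second term of (2) is at most $r$. This gives the upper bound in (3). For the lower bound, the first term is at least $cr(\log M)^q$ when $N\ge\sqrt M/2$. If $N<\sqrt M/2$, then $M>4$, so $\log K\ge r^2M/2$. Also $\log(K/N)\ge\frac12\log K$. The second term is then at least $rM^{1/4}/\sqrt2\ge cr(\log M)^q$.

Finally, either limit in the last statement forces $r\to0$. For small $r$ and large $K$ we have $\log\log K\le\log M\le C(\log\log K+\log(1/r))$, which proves the equivalence. ∎

### 3.3 Gaussian Mixtures

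The data in our lower bound have some noiseless features. For $l_2$ attacks, adding noise to every feature does not improve the rate.

**Theorem 2.** *Let $p=2$. Over all dimensions $d\ge\max\{2,\log K\}$ and all data in which each class is a finite mixture of Gaussians with covariance $\sigma^2I$,*

$$\sup\,(V_{\rm fair}-V_{\rm game})\asymp\min\{1,\ r\sqrt{\log M}\},$$

*with $M$ as in Corollary 1.*

The proof is in Appendix A.3. It hides the hard instance of Theorem 1 in high-frequency statistics of the features. The obstruction does not use the difference in variances that drives the example of Xu et al.

## 4. Reweight and Paste

### 4.1 Objective of Robust Fairness

FRL constrains standard errors as well as robust errors. Our upper bound controls both at once.

**Theorem 3.** *Let the data be $(k,\sigma)$-spread with $k\ge2$, and let $\bar f$ be any mixture.*

*(a) There is a classifier $f$ such that, for every class $i$,*

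$$\mathcal R_{\rm nat}(f,i)=\mathcal R_{\rm nat}(\bar f,i),\qquad|\mathcal R_{\rm rob}(f,i)-\mathcal R_{\rm rob}(\bar f,i)|\le Cr\psi(K).$$

*(b) There is a classifier whose standard and robust errors on every class are within $C\Lambda$ of those of $\bar f$.*

Thus the set of attainable error vectors is within $C\Lambda$ of its convex hull in the maximum norm. By Theorem 1, this order cannot be improved. The proof is in Appendix A.1.

The FRL problem minimizes the average robust error $\mathcal R_{\rm rob}(f)$ subject to

$$\mathcal R_{\rm nat}(f,i)-\mathcal R_{\rm nat}(f)\le\tau_1,\qquad \mathcal R_{\rm rob}(f,i)-\mathcal R_{\rm rob}(f)\le\tau_2\qquad\text{for all }i.\tag{4}$$

Let $V$ be the max–min value of its linear Lagrangian. Xu et al. display a Lagrangian with positive parts, but their algorithm solves cost-sensitive problems, which correspond to the linear one.

**Corollary 2.** *On $(k,\sigma)$-spread data with $k\ge2$ and $V<\infty$, some classifier has average robust error at most $V+C\Lambda$ and satisfies (4) with tolerances $\tau_1+C\Lambda$ and $\tau_2+C\Lambda$. The same holds when the second constraint is placed on boundary errors.*

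*Proof.* By the minimax theorem, some point in the closed convex hull of the error vectors satisfies the constraints and has objective value $V$. Approximate it by a mixture and apply Theorem 3(b). ∎

### 4.2 Pasting for Robust Fairness

The constructions behind Theorem 3 depend on the distribution. A simpler version needs only $k$ and $\sigma$ for its pasting step.

> **Algorithm 1: Reweight and Paste**
>
> 1. Start with uniform class weights $w$.
> 2. For $l=1,\dots,T$, train $f_l$ on the $w$-weighted robust error. Multiply each $w_i$ by $\exp\big(\sqrt{(\log K)/T}\;\mathcal R_{\rm rob}(f_l,i)\big)$ and normalize.
> 3. Choose $j$ attaining $\psi(N)$. Partition the first $j$ features as in Lemma 1, with $\rho=\sigma^{-j}$.
> 4. Give each cell an independent uniform index $l\le T$, and classify inputs in that cell with $f_l$.

The random choices are made once and may be disclosed to the attacker. A prediction evaluates only one trained model.

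Suppose each training call is optimal up to $\zeta$, and $N\ge\log(2K/\beta)$. Then with probability at least $1-\beta$, the output satisfies

$$\max_i\mathcal R_{\rm rob}(f,i)\le V_{\rm game}+\zeta+C\Big(\sqrt{\tfrac{\log K}{T}}+r\psi(N)+\sqrt{\tfrac{\log(2K/\beta)}{N}}\Big).$$

The first term in parentheses is the regret of multiplicative weights (Freund & Schapire, 1999). The second bounds the seams, by Lemma 1. The third follows from Hoeffding's inequality and a union bound, because the squared cell masses of each class sum to at most $1/N$.

## 5. Related Work

**Fairness in Robust Learning.** Class-wise disparity was reported by Xu et al. (2021) and Benz et al. (2021). Ma et al. (2022) studied its growth with the radius for linear classifiers on Gaussian data. Pethick et al. (2023), Li & Liu (2023) and Zhang et al. (2024) developed methods that optimize against adaptive class weights. No-regret arguments for such games control the average over iterates. A plurality vote makes this average deterministic at the cost of a factor of two in error. We know of no earlier sharp additive bound.

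**Removing Randomization.** The reduction from fair classification to a game is due to Agarwal et al. (2018). For losses that depend on the prediction at a single point, Dvoretzky et al. (1951) remove randomization on atomless data, and Chamon et al. (2023) derive duality from Lyapunov's theorem. The closest predecessor of Algorithm 1 is the hashing scheme of Cotter et al. (2019); see also Larsen et al. (2024). These arguments do not charge for seams, and seams are what make the robust gap positive.

**Optimal Robust Classifiers.** Bhagoji et al. (2019), Pydi & Jog (2020) and García Trillos et al. (2023) characterize optimal average robust risks through optimal transport. Fawzi et al. (2018) and Dobriban et al. (2020) use Gaussian isoperimetry to prove limits for all classifiers. These works concern one average error, while our question concerns all class-wise errors together.

**Techniques.** Lemma 1 uses the random ball carving of Bartal (1996) and Abraham et al. (2011). The rounding follows Beck & Fiala (1981), Spencer (1985) and Lovász et al. (1986), whose link to sparse convex combinations is developed by Reis & Rothvoss (2022). The conflict graph is in the style of Feige et al. (1996). Lemma 4 is a weak form of a theorem on random polytopes of Litvak et al. (2005).

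## 6. Conclusion

We determined how far fair robust learning can be from the reweighting game used to solve it. Pasting the members of a mixture along a coarse partition achieves the best possible order. The results concern population errors and unrestricted classifiers, and the hard instances have large dimension. We have not determined the sharp rate for a single spread feature, or for Gaussian mixtures under $l_\infty$ attacks, where only our upper bound is claimed.

## References

Abraham, I., Bartal, Y., and Neiman, O. Advances in metric embedding theory. *Adv. Math.*, 2011.

Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. A reductions approach to fair classification. *ICML*, 2018.

Bartal, Y. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

Beck, J. and Fiala, T. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.

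Benz, P., Zhang, C., Karjauv, A., and Kweon, I. S. Robustness may be at odds with fairness: An empirical study on class-wise accuracy. *PMLR* 148, 2021.

Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

Borell, C. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.

Chamon, L., Paternain, S., Calvo-Fullana, M., and Ribeiro, A. Constrained learning with non-convex losses. *IEEE Trans. Inf. Theory*, 2023.

Cotter, A., Gupta, M., and Narasimhan, H. On making stochastic classifiers deterministic. *NeurIPS*, 2019.

Dobriban, E., Hassani, H., Hong, D., and Robey, A. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.

Dvoretzky, A., Wald, A., and Wolfowitz, J. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.

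Fawzi, A., Fawzi, H., and Fawzi, O. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.

Freund, Y. and Schapire, R. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 1999.

Friedgut, E., Kalai, G., and Naor, A. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 2002.

García Trillos, N., Jacobs, M., and Kim, J. The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR*, 2023.

Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

Kalai, G. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Adv. Appl. Math.*, 2002.

Larsen, K. G., Montasser, O., and Zhivotovskiy, N. Derandomizing multi-distribution learning. *NeurIPS*, 2024.

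Li, B. and Liu, W. WAT: Improve the worst-class robustness in adversarial training. *AAAI*, 2023.

Litvak, A., Pajor, A., Rudelson, M., and Tomczak-Jaegermann, N. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.

Lovász, L., Spencer, J., and Vesztergombi, K. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.

Ma, X., Wang, Z., and Liu, W. On the tradeoff between robustness and fairness. *NeurIPS*, 2022.

Pethick, T., Chrysos, G., and Cevher, V. Revisiting adversarial training for the worst-performing class. *TMLR*, 2023.

Pydi, M. S. and Jog, V. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

Reis, V. and Rothvoss, T. Approximate Carathéodory bounds via discrepancy theory. Preprint, 2022.

Spencer, J. Six standard deviations suffice. *Trans. AMS*, 1985.

Sudakov, V. and Tsirelson, B. Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.*, 1978.

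Xu, H., Liu, X., Li, Y., Jain, A. K., and Tang, J. To be robust or to be fair: Towards fairness in adversarial training. *ICML*, 2021.

Zhang, Y., et al. Towards fairness-aware adversarial learning. *CVPR*, 2024.

## A. Appendix

Besides the inequalities of Hoeffding, McDiarmid, Paley–Zygmund and Brunn–Minkowski, we use four published results.

- **(T1)** (Spencer, 1985.) If $A\in[-1,1]^{m\times n}$ and $n\le m$, then some $s\in\{\pm1\}^n$ has $\|As\|_\infty\le C\sqrt{n\log(2m/n)}$.
- **(T2)** (Haussler & Welzl, 1987.) For any probability law on a finite subset of $\mathbb R^N$ and any $0<a\le1$, some $CNa^{-1}\log(2/a)$ or fewer points of that subset meet every half-space of probability at least $a$.
- **(T3)** (Kalai, 2002; Friedgut et al., 2002.) Call a triple of signs *mixed* if its entries are not all equal. Draw $g^1,g^2,g^3\in\{\pm1\}^N$ so that the triples $(g^1_t,g^2_t,g^3_t)$ are independent uniform mixed triples. Let $h:\{\pm1\}^N\to\{\pm1\}$, and let $a=\Pr(h(g^1)=h(g^2)=h(g^3))$. Then $h$ differs from one of the functions $g\mapsto\pm g_t$ on at most a $Ca$ fraction of inputs.
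- **(T4)** (Borell, 1975; Sudakov & Tsirelson, 1978.) If a set has standard Gaussian measure $\Phi(a)$, its Euclidean $\xi$-neighborhood has measure at least $\Phi(a+\xi)$. Here $\Phi$ is the standard normal distribution function.

### A.1 Proof of Theorem 3

We first construct partitions with small cells and few seams. A point is *cut* by a partition if its closed $\epsilon$-ball meets two cells.

**Lemma 1.** *Let $\rho>0$ and $N\ge1$. There is a random countable Borel partition of $\mathbb R^j$ with the following properties for every measure $\nu$ of mass at most 1 and density at most $\rho$. Every cell has mass at most $1/N$. For $0<\beta<1$, with probability at least $1-\beta$,*

$$\nu(\text{cut points})\le C\epsilon\,j^q(\rho N)^{1/j}\Big(1+\frac{\log(1/\beta)}N\Big).\tag{5}$$

*Proof.* Choose $R$ so that a ball of radius $3R$ has volume $1/(\rho N)$. The unit ball has volume at most $(Cj^{-1/p})^j$, so

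$$\lambda:=3j/R\le Cj^q(\rho N)^{1/j}.$$

Let $c_1,c_2,\dots$ be a maximal $R$-separated set. The balls $B(c_n,R)$ cover the space. By comparing volumes, each point lies in at most $7^j$ of the balls $B(c_n,3R)$.

Draw independent radii $R_n\in[R,2R]$ with density proportional to $e^{-\lambda t}$, and assign each point to the first closed ball $B(c_n,R_n)$ that contains it. All cells have mass at most $1/N$. If $\epsilon>R$, then (5) is trivial, so assume $\epsilon\le R$.

Say that $u$ is *reached* at the first step $n$ with $R_n\ge\|u-c_n\|-\epsilon$. It can be cut only if, at that step, also $R_n<\|u-c_n\|+\epsilon$. Let $Y_n$ be the mass reached at step $n$. Let $2\lambda\epsilon X_n$ be the part of that mass satisfying the second inequality. Then $\sum_nY_n\le1$ and $Y_n\le1/N$. The points counted by $X_n$ lie in a shell of width $2\epsilon$ inside $B(c_n,3R)$. This shell has mass at most $2\epsilon j/(3RN)$, so $X_n\le1/N$ too.

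The density of $R_n$ at $t\in[R,2R]$ equals $\lambda(\Pr(R_n\ge t)+\tau)$, where $\tau=(e^{3j}-1)^{-1}\le7^{-j}$. Integrate this over an interval of length $2\epsilon$, and then over the points not yet reached. This gives

$$\mathbb E[X_n-Y_n\mid R_1,\dots,R_{n-1}]\le\tau\,\nu(B(c_n,3R)).$$

The right sides sum to at most 1. For $x,y\in[0,1]$, convexity gives

$$(3/2)^x2^{-y}\le(1+x/2)(1-y/2)\le1+(x-y)/2.$$

Apply this successively with $x=NX_n$ and $y=NY_n$, and use $\sum Y_n\le1$. We obtain

$$\mathbb E\,(3/2)^{N\sum_nX_n}\le2^Ne^{N/2}.$$

By Markov's inequality, $\sum_nX_n\le3(1+\log(1/\beta)/N)$ with probability at least $1-\beta$. The cut mass is at most $2\lambda\epsilon\sum_nX_n$. ∎

Given $K$ measures, the choice $\beta=1/(2K)$ yields one partition that works for all of them. We may take it to be finite, by merging all but finitely many cells into one cell of mass at most $1/N$ under each measure.

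**Lemma 2.** *Let $A$ be an $m\times n$ matrix with $n\le m$, and let $1\le N\le m/2$. Suppose every entry has absolute value at most $1/N$ and every row has squared Euclidean norm at most $1/N$. Then some $s\in\{\pm1\}^n$ satisfies $\|As\|_\infty\le C\sqrt{\log(m/N)/N}$.*

*Proof.* Let $\lambda\ge3$ and draw $s$ uniformly. Let $b_i$ be the nearest integer to $\sqrt N(As)_i/(2\lambda)$. Hoeffding's inequality gives $\Pr(|b_i|\ge t)\le2e^{-t^2\lambda^2/2}$ for integers $t\ge1$. Hence $(b_1,\dots,b_m)$ has entropy at most $H=Cme^{-\lambda^2/4}$. Some value of this vector is therefore taken on a set $\mathcal B$ of probability at least $e^{-H}$.

By McDiarmid's inequality, the mean Hamming distance to $\mathcal B$ is at most $\sqrt{nH/2}$, and the same holds for $-\mathcal B$. So there are $s',s''\in\mathcal B$ that agree in at most $\sqrt{2nH}\le Cme^{-\lambda^2/8}$ coordinates. A choice $\lambda=C\sqrt{\log(m/N)}$ makes this number at most $N$.

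The vector $(s'-s'')/2$ has entries in $\{0,\pm1\}$, at most $N$ of them zero. Its image under $A$ has maximum norm at most $\lambda/\sqrt N$. Choose the remaining signs by (T1). This adds at most $C\sqrt{N\log(2m/N)}/N$. ∎

**Lemma 3.** *Let $P$ and $l$ range over finite sets. Let $v_{P,l}\in\mathbb R^m$, let each $(y_{P,l})_l$ be a probability vector, and put $z=\sum_{P,l}y_{P,l}v_{P,l}$.*

*(a) Without changing $z$, we can arrange that at most $m$ of the probability vectors are not unit vectors, and that these have at most $2m$ nonzero entries in total.*

*(b) Suppose $1\le N\le m/2$, $0\le v_{P,l}(i)\le a_{P,i}\le1/N$ and $\sum_Pa_{P,i}\le1$. Then there are indices $l(P)$ with*

$$\Big\|\sum_Pv_{P,l(P)}-z\Big\|_\infty\le C\sqrt{\log(m/N)/N}.$$

*Proof.* (a) Take a vertex of the polytope of all $y$ with the given $z$. There is one equality constraint for each $P$ and there are $m$ others. Hence $\sum_P(|\operatorname{supp}y_{P,\cdot}|-1)\le m$, which gives both claims.

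(b) Start from (a). With arbitrarily small error and no larger support, make all entries multiples of $2^{-L}$ for some large $L$.

Suppose all entries are multiples of $2^{-b}$, where $b\ge1$. For each $P$, the number of odd multiples is even and at most $2^b$. Pair them. In each pair $(l,l')$ we will move weight $2^{-b}$ in one of the two directions, which changes $z$ by $\pm2^{-b}(v_{P,l}-v_{P,l'})$.

There are at most $m$ pairs. The matrix of these changes has entries bounded by $2^{-b}/N$. Its $i$-th row has squared norm at most $2^{-b}\sum_Pa_{P,i}^2\le2^{-b}/N$. Lemma 2 supplies directions with total error at most $C2^{-b/2}\sqrt{\log(m/N)/N}$.

Afterwards all entries are nonnegative multiples of $2^{-(b-1)}$, and the support has not grown. Repeat for $b=L,\dots,1$ and sum the errors. ∎

*Proof of Theorem 3.* Let $f_1,\dots,f_T$ be the members of the mixture. Fix $2\le j\le k$, write $u$ for the first $j$ features of $x$, and let $\nu_i$ be the law of $u$ in class $i$. A Borel *selector* $L:\mathbb R^j\to\{1,\dots,T\}$ defines the classifier $f(x)=f_{L(u)}(x)$.

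For a Borel set $P\subset\mathbb R^j$, define $v_{P,l}\in\mathbb R^{2K}$ as follows. For each class $i$, it lists the $\mu_i$-mass of the points with $u\in P$ on which $f_l$ makes a standard error, and the mass of those on which it makes a robust error. Call $\sum_lv_{\{L=l\},l}$ the *nominal errors* of $L$.

The standard errors of $f$ equal the nominal ones. If $L$ is constant on the $\epsilon$-ball around $u$, then $f=f_{L(u)}$ on the $\epsilon$-ball around $x$. So the robust error of $f$ on class $i$ differs from the nominal one by at most

$$\nu_i\{u:L\text{ is not constant on }B(u,\epsilon)\}.\tag{6}$$

*(a)* We build $L$ in stages $s=0,1,\dots$. Before stage $s$ we have a finite partition with a probability vector $y_{P,\cdot}$ on each cell, satisfying two conditions:

- The sum $\sum y_{P,l}v_{P,l}$ is the error vector of $\bar f$.
- The union $W_s$ of the *undecided* cells, meaning those whose vector is not a unit vector, has $\nu_i(W_s)\le2^{-s}$ for all $i$.

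Initially there is one cell, carrying the weights of the mixture.

At stage $s$, apply Lemma 1 to the $K$ measures $2^s\nu_i|_{W_s}$, with $\rho=2^s\sigma^{-j}$ and $N=4K$. Refine the undecided cells by this partition, letting each part inherit its probability vector. Apply Lemma 3(a) to these parts with $m=2K$. At most $2K$ of them remain undecided, and each has mass at most $2^{-s}/(4K)$. Thus both conditions hold for $s+1$.

Define $L$ on each decided cell by its unit vector, and set $L=1$ on the null set $\bigcap_sW_s$. The nominal errors are within $2^{-s}$ of those of $\bar f$ for every $s$, so they are equal to them.

If a point is never cut while its cell is undecided, its ball stays inside one cell until that cell is decided. Hence (5) bounds (6) by

$$\sum_{s\ge0}2^{-s}\,C\epsilon\,j^q\big(2^s\sigma^{-j}\cdot4K\big)^{1/j}\le Cr\,j^qK^{1/j},$$

where the series converges because $j\ge2$. Minimize over $j$.

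*(b)* We may assume $\Lambda<1$. Let $N$ attain the inner minimum in (2). If $N>K/2$, then $\psi(K)\le2\psi(N)$ and part (a) suffices.

Otherwise, $\Lambda<1$ gives $\log(K/N)\le N$, and hence $\log(2K)\le3N$. Apply Lemma 1 with $\rho=\sigma^{-j}$ and the best $j$. We get a finite partition whose cells have mass at most $1/N$ and whose cut points have mass at most $Cr\psi(N)$, in every class.

Put the weights of the mixture on each cell and apply Lemma 3(b) with $m=2K$, taking the class masses of $P$ as the bounds $a_{P,i}$. The nominal errors of the resulting selector are within $C\sqrt{\log(K/N)/N}$ of the errors of $\bar f$. Adding (6) completes the proof. ∎

### A.2 Proof of Theorem 1

The upper bound follows from Theorem 3(b), applied to mixtures whose worst-class robust error approaches $V_{\rm game}$.

For the lower bound we construct data with $N$ incompatible ways of classifying well. A few classes force every good classifier to follow one of these ways at most locations. The other classes force it to use all $N$ about equally often. Isoperimetry then forces large seams. By scaling, take $\sigma=1$, so that $r=\epsilon$.

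**Lemma 4.** *There is a constant $C_0\ge2$ with the following property. For integers $1\le b\le N$, there is a family $\mathcal S$ of at most $C_0^bN-3$ subsets of $\{1,\dots,N\}$ such that every $z\in\mathbb R^N$ with $\sum_tz_t=0$ satisfies*

$$\min_{S\in\mathcal S}\sum_{t\in S}z_t\le-\tfrac16\sqrt{b/N}\,\|z\|_1.$$

*Proof.* Split the coordinates into $b$ blocks of size at most $2N/b$, and draw $h\in\{\pm1\}^N$ uniformly. For each block $B$, the Paley–Zygmund inequality and symmetry give

$$\Pr\big(\langle h_B,z_B\rangle\le-\|z_B\|_2/2\big)\ge3/32.$$

The blocks are independent, and $\sum_B\|z_B\|_2\ge\sqrt{b/(2N)}\,\|z\|_1$. So the half-space $\{h:\langle h,z\rangle\le-\frac12\sqrt{b/(2N)}\|z\|_1\}$ has probability at least $(3/32)^b$.

By (T2), a set of sign vectors of the stated size meets all these half-spaces. For each such vector take $S=\{t:h_t=1\}$, and note that $\sum_{t\in S}z_t=\langle h,z\rangle/2$. ∎

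**Lemma 5.** *Let $N\ge4$, let $\mathbb P$ be uniform on $[0,1]^k$, and let $\mathbb P(U)\le2/N$. The open $l_p$ neighborhood $U^\xi$ of radius $\xi$ satisfies*

$$\mathbb P(U^\xi)\ge\big(1+c\min\{1,\xi\psi(N)\}\big)\,\mathbb P(U).$$

*For $p=2$, the same holds for $\mathbb P=\mathcal N(0,2I)$ in any dimension, with $\sqrt{\log N}$ in place of $\psi(N)$.*

*Proof.* Assume $\mathbb P(U)>0$. If $\Phi(a)\le2/N$, then $a\le0$ and $\Phi'(a)\ge c\sqrt{\log N}\,\Phi(a)$. Also $\Phi'\ge e^{-1/2}\Phi'(a)$ on $[a,a+1]$. Together with (T4), this proves the Gaussian statement.

The uniform law on the cube is a 1-Lipschitz image of the standard Gaussian, by applying $\Phi$ to each coordinate. Also $\psi(N)\le C(\log N)^q$ when $k\ge\log N$. This settles the case $p=2$, $k\ge\log N$.

For the other cases, put $s=\min\{1,\xi k^{-1/p}/2\}$. Then $U^\xi$ contains $(1-s)U+s[0,1]^k$. The Brunn–Minkowski inequality gives

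$$\frac{\mathbb P(U^\xi)}{\mathbb P(U)}\ge\big(1-s+s(N/2)^{1/k}\big)^k\ge1+sk\big((N/2)^{1/k}-1\big).$$

The factor $k((N/2)^{1/k}-1)$ is always at least $\log(N/2)$, which settles $p=\infty$, $k\ge\log N$. It is at least $ckN^{1/k}$ when $k\le\log N$, which settles the remaining cases. ∎

**Lemma 6.** *Let $N\ge4$ and $1\le b\le N$ be integers with $C_0^bN\le K$. There are $(k,1)$-spread data with $K$ classes and disjoint supports for which*

$$V_{\rm fair}-V_{\rm game}\ge c\min\{\sqrt{b/N},\ r\psi(N)\}.$$

*Proof.* **Step 1: a labeled graph.** A *literal* is a pair $(g,s)$ with $g\in\{\pm1\}^N$ and $s=\pm1$. It is adjacent to its negation $(g,-s)$. A *clause* is a list of at most three literals, and it is adjacent to the negation of each of them. There are no other edges.

We define one distribution on vertices for each of the following classes. Different classes use separate copies of clauses.

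- Classes 1 and 2 are uniform on the literals $(g,+1)$ and $(g,-1)$, respectively.
- Class 3 draws $g^1,g^2,g^3$ as in (T3), and an independent uniform mixed triple $(s_1,s_2,s_3)$. It outputs the clause $((g^1,s_1),(g^2,s_2),(g^3,s_3))$.
- For each $S$ in the family of Lemma 4, one class draws $g$ and $s$ uniformly and outputs the clause $((g,s),(g^S,s))$. Here $g^S$ is $g$ with the signs outside $S$ reversed.

Adjacent vertices belong to different classes.

For $t\le N$, let $I_t$ consist of all literals $(g,g_t)$ and all clauses made of such literals. This is an independent set. Its mass is $1/2$ in classes 1 and 2, is $1/6$ in class 3, and is $\frac12\mathbf 1\{t\in S\}$ in the class of $S$. Let $\alpha_i\le1/2$ be its mass in class $i$, averaged over $t$.

Now give each class its own isolated vertex, and add these vertices to every $I_t$. Class $i$ follows the distribution above with probability $\theta_i=1/(2-2\alpha_i)\in[\frac12,1]$, and otherwise outputs its isolated vertex. The average mass that $I_t$ misses is then $\theta_i(1-\alpha_i)=1/2$. Any further classes, up to a total of $K$, consist of an isolated vertex only.

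**Step 2: the data.** We place each vertex $v$ at a point $e_v$ so that

$$\|e_v-e_{v'}\|\le1.97\epsilon\ \text{ for edges},\qquad\|e_v-e_{v'}\|\ge2.03\epsilon\ \text{ for other distinct pairs}.\tag{7}$$

For $p=\infty$, use one coordinate per vertex. Let $e_v$ equal $3\epsilon$ at $v$, equal $1.5\epsilon$ at the neighbors of $v$, and vanish elsewhere.

For $p=2$, take orthonormal vectors $\mathbf a_g$ and $\mathbf b_v$, and define unit vectors as follows:

- A literal $v=(g,s)$ receives $\sqrt{0.1}\,\mathbf a_g+\sqrt{0.9}\,\mathbf b_v$.
- Any other vertex $v$ receives $0.1\sum_{v'\sim v}\mathbf b_{v'}+\sqrt{1-0.01\deg v}\;\mathbf b_v$.

Inner products are at least $0.094$ on edges and at most $0.03$ on other distinct pairs. Scaling by $2\epsilon/1.37$ gives (7).

A sample from class $i$ is $x=(u,e_v)$, where $u$ is uniform on $[0,1]^k$ and $v$ is drawn independently from that class. These data are $(k,1)$-spread and have disjoint supports.

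By (7), the closed $\epsilon$-neighborhoods of the sets $[0,1]^k\times\{e_v\}$ with $v\in I_t$ are disjoint. So one classifier is robustly correct on all these sets. Mixing over $t$ shows that $V_{\rm game}\le1/2$.

**Step 3: decoding a classifier.** Let $f$ have worst-class robust error at most $1/2+\delta$, where $\delta>0$. Let $I(u)$ be the set of vertices $v$ for which $f$ is robustly correct at $(u,e_v)$. Two points within distance $2\epsilon$ cannot robustly receive different labels. Hence

$$I(u)\cup I(u')\text{ is independent whenever }\|u-u'\|\le0.02\epsilon.\tag{8}$$

Let $A_i$ be the probability that $v\in I(u)$, when $v$ follows the distribution of class $i$ before the isolated vertex was added. Since $\theta_i(1-A_i)\le1/2+\delta$,

$$A_i\ge\alpha_i-2\delta.\tag{9}$$

Define $h_u(g)=s$ if $(g,s)\in I(u)$, and leave $h_u(g)$ undefined if neither literal is present. By (8), this is unambiguous. Moreover, a clause in $I(u)$ agrees with $h_u$ wherever $h_u$ is defined.

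Let $n(u)$ be the fraction of inputs on which $h_u$ is undefined. Then (9) gives

$$\mathbb E\,n(u)=1-A_1-A_2\le4\delta.$$

Fill the undefined values with $+1$, and let $a(u)$ be the probability in (T3) for the completed function. Each of $g^1,g^2,g^3$ is uniform, so

$$A_3\le\mathbb E\Big[\frac{1-a(u)}6+3n(u)\Big].$$

With (9), this gives $\mathbb E\,a(u)\le84\delta$.

Choose the function $g\mapsto\pm g_{t(u)}$ closest to $h_u$, counting undefined values as disagreements and breaking ties in a fixed order. Let $\eta(u)$ be the fraction of disagreements. By (T3), $\eta(u)\le n(u)+Ca(u)$, and so

$$\mathbb E\,\eta(u)\le C\delta.\tag{10}$$

**Step 4: fairness spreads the index.** Let $\pi$ be the law of $t(u)$. Suppose $h_u$ agrees with its closest function at both $g$ and $g^S$. Then the clause $((g,s),(g^S,s))$ can lie in $I(u)$ only if $t(u)\in S$, and only for one value of $s$. Thus the class of $S$ has

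$$A_S\le\tfrac12\pi(S)+2\,\mathbb E\,\eta(u).$$

Its value of $\alpha$ is $|S|/(2N)$. So (9) and (10) give $\pi(S)\ge|S|/N-C\delta$ for all $S\in\mathcal S$. By Lemma 4,

$$\sqrt{b/N}\,\sum_t|\pi_t-1/N|\le C\delta.\tag{11}$$

**Step 5: a spread index has large seams.** Let $U_t=\{u:t(u)=t,\ \eta(u)\le1/5\}$. By (10) and Markov's inequality,

$$\sum_t\mathbb P(U_t)\ge1-C\delta.\tag{12}$$

For $t\ne t'$, the functions $\pm g_t$ and $\pm g_{t'}$ disagree on half of all inputs. Since $1/2>2/5$, any $u\in U_t$ and $u'\in U_{t'}$ admit an input on which $h_u$ and $h_{u'}$ are both defined and are opposite. By (8), $\|u-u'\|>0.02\epsilon$. So the open $0.01\epsilon$-neighborhoods of the sets $U_t$ are disjoint.

Suppose $\delta\le c\sqrt{b/N}$ with $c$ sufficiently small. Then (11) gives $\sum_t|\pi_t-1/N|\le1/4$, so the indices with $\pi_t>2/N$ carry at most $1/4$ of $\pi$. By (12), the sets $U_t$ for the remaining indices have total measure at least $1/2$. Each has measure at most $2/N$. Applying Lemma 5 to them yields

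$$1\ge\sum_t\mathbb P(U_t^{0.01\epsilon})\ge1-C\delta+c\min\{1,r\psi(N)\}.$$

Hence either $\delta\ge c\sqrt{b/N}$ or $\delta\ge c\min\{1,r\psi(N)\}$. Since $b\le N$ and $V_{\rm game}\le1/2$, the lemma follows. ∎

*Proof of the lower bound in Theorem 1.* First let $K<8C_0$, so that $\Lambda\le C\min\{1,r\}$. Use a single edge, with one class at each end and all other classes isolated. Then $V_{\rm game}\le1/2$. A classifier with worst-class robust error at most $1/2+\delta$ gives two subsets of the cube at distance at least $0.02\epsilon$, each of measure at least $1/2-\delta$. Lemma 5 with $N=4$, applied to the smaller set, gives $\delta\ge c\min\{1,r\}$.

Now let $K\ge8C_0$. Put $N_1=\lfloor K/C_0\rfloor$ and $D(N)=\sqrt{\log(K/N)/N}$. For each integer $4\le N\le N_1$, apply Lemma 6 with

$$b=\min\{N,\lfloor\log(K/N)/\log C_0\rfloor\}.$$

This gives data with gap at least

$$c\min\{1,\ D(N),\ r\psi(N)\}.\tag{13}$$

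One of three cases holds.

- If $r\psi(4)>D(4)$, then (13) at $N=4$ is at least a positive constant, and $\Lambda\le1$.
- If $r\psi(N_1)\le D(N_1)$, then (13) at $N_1$ is at least $c\min\{1,r\psi(K)\}\ge c\Lambda$.
- Otherwise, some $4\le N<N_1$ has $r\psi(N)\le D(N)$ and $r\psi(N+1)>D(N+1)$. Then $\Lambda\le\min\{1,2r\psi(N+1)\}\le4\min\{1,r\psi(N)\}$, so (13) at $N$ is at least $c\Lambda$. ∎

### A.3 Proof of Theorem 2

The data in the theorem are $(d,\sigma)$-spread, so Theorem 1 and Corollary 1 give the upper bound.

For the lower bound take $\sigma=1$. Start from the labeled graph chosen in Appendix A.2 for $p=2$ and $k\ge\log K$, with points $e_v\in\mathbb R^D$ satisfying (7). Fix a small $\zeta>0$. We will choose a frequency $\omega\ge1$, and then a large integer $n$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with everything else fixed.

**Step 1: hiding the graph.** Let $u\in\mathbb R^{D\times n}$ have independent $\mathcal N(0,2)$ entries. Put

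$$F(t)=\frac{\sin\omega t}{c_\omega},\qquad G(t)=-\frac{\cos\omega t}{\omega c_\omega},\qquad c_\omega^2=\mathbb E\sin^2(\omega u_{11}).$$

Then $G'=F$, $\mathbb EF(u_{11})^2=1$, $|F|\le2$ and $|G|\le2/\omega$. Represent the vertex $v$ by the random point

$$X_v(u)_{al}=u_{al}+n^{-1/2}e_{v,a}F(u_{al}).$$

Define the statistics

$$\Psi(x)_a=n^{-1/2}\sum_l\big(G(x_{al})-\mathbb EG(u_{11})\big),\qquad m_a(u)=\frac1n\sum_lF(u_{al})^2.$$

Call $u$ *good* if $\|\Psi(u)\|\le0.005\epsilon$ and $\max_a|m_a(u)-1|\le n^{-1/4}$. We have $\mathbb E\|\Psi(u)\|^2\le4D/\omega^2$ and $\operatorname{Var}m_a=O(1/n)$. So $u$ is good with probability at least $1-\zeta$, once $\omega$ and then $n$ are large.

Let $u$ be good and $\|\xi\|\le\epsilon$. Taylor's formula gives

$$\Psi(X_v(u)+\xi)_a=\Psi(u)_a+m_a(u)e_{v,a}+n^{-1/2}\sum_lF(u_{al})\xi_{al}+O(n^{-1/2}).$$

By the Cauchy–Schwarz inequality,

$$\|\Psi(X_v(u)+\xi)-e_v\|\le1.005\epsilon+o(1).$$

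For an independent set $I$, predict the class of $v\in I$ wherever $\|\Psi(x)-e_v\|<1.015\epsilon$. These regions are disjoint by (7). The resulting classifier is robustly correct at $X_v(u)$ for all $v\in I$ and all good $u$. Hence $V_{\rm game}\le1/2+\zeta$.

For good $u$ we also have $\|X_v(u)-X_{v'}(u)\|=\|e_v-e_{v'}\|+o(1)$, and each map $X_v$ is $(1+o(1))$-Lipschitz. Given a classifier and a good $u$, let $I(u)$ be the set of $v$ for which it is robustly correct at $X_v(u)$. Put $I(u)=\emptyset$ for all other $u$. For large $n$, property (8) holds, and so does (9) with $\delta+\zeta$ in place of $\delta$.

Steps 3–5 of Lemma 6 and the single-edge argument use only (8), (9) and Lemma 5. With the Gaussian case of Lemma 5, and $\psi(N)\asymp\sqrt{\log2N}$, they give $V_{\rm fair}\ge1/2+c\Lambda-\zeta$.

**Step 2: passing to Gaussian mixtures.** It remains to approximate the law of each $X_v(u)$ in total variation. Its entries are independent. Each has the law $P_\beta$ of $t+\beta F(t)$, where $t\sim\mathcal N(0,2)$ and $\beta=e_{v,a}/\sqrt n$.

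Let $z,z'$ be independent standard normal variables, and let $Q_\beta$ be the law of

$$z+\beta H(z)+z',\qquad H(z)=e^{\omega^2}\sin(2\omega z)/c_\omega.$$

This is a mixture of Gaussians with variance 1. Given $z+z'=x$, the variable $z$ has law $\mathcal N(x/2,1/2)$. Therefore $\mathbb E[H(z)\mid z+z'=x]=F(x)$.

Write $\varphi$ for the density of $\mathcal N(0,2)$. At $\beta=0$, the densities of $P_\beta$ and $Q_\beta$ both equal $\varphi$, and both have derivative $-(F\varphi)'$ in $\beta$. Their ratios to $\varphi(x)$ are

$$\frac{e^{(x^2-t^2)/4}}{1+\beta F'(t)}\quad\text{with }t+\beta F(t)=x,\qquad\text{and}\qquad\mathbb E\big[e^{\beta H(z)z'-\beta^2H(z)^2/2}\,\big|\,z+z'=x\big].$$

The functions $F$ and $H$ are bounded, as are the derivatives of $F$. So for small $\beta$, both ratios have second derivative $O(e^{|x|})$ in $\beta$, and the first ratio is at least $e^{-|x|}/2$. The two densities thus differ by $O(\beta^2)e^{|x|}\varphi(x)$. Their squared Hellinger distance is at most

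$$O(\beta^4)\int e^{3|x|}\varphi(x)\,dx=O(n^{-2}).$$

Summing over the $Dn$ entries, the law of $X_v(u)$ is within total variation distance $O(n^{-1/2})$ of a mixture of Gaussians with identity covariance. Discretizing the mixing law gives a finite mixture within distance $\zeta$, once $n$ is large.

This replacement changes every class-wise error of every classifier by at most $\zeta$. The resulting data have duality gap at least $c\Lambda-4\zeta$. Choose $\zeta$ to be a small multiple of $\Lambda$ and apply Corollary 1. ∎
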